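# Optimal Inapproximability of Closing and Narrowing Roads for Flows Over Time with Spillback

Claude

*Autonomous unpublished manuscript*

**Abstract.** For flows over time without spillback, an operator who may lower the capacities and the inflow rate can efficiently bring the equilibrium completion time within a factor $\mathrm e/(\mathrm e-1)$ of the optimum. Israel and Sering asked for algorithms that help decide which roads to narrow or close when queues spill back. We determine what such algorithms can guarantee in directed networks with one source, one sink and constant inflow.

With $n$ vertices and $m$ edges, closing everything except one path is an $(m-n+2)$-approximation. We show that the ratio $m-m^{1/2+\varepsilon}$ is NP-hard to achieve when numbers are encoded in binary. This holds even for algorithms that may also narrow roads, slow them down and meter the inflow, and that are compared only with the best set of closures.

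We further prove that the price of anarchy with spillback is at most $\rho$, the inflow rate divided by the smallest in- or outflow capacity (or $1$ if this is larger). Doing nothing is therefore a $\rho$-approximation. For every fixed rational $\rho>1$ the ratio $\rho-\varepsilon$ is NP-hard to achieve, even with polynomially bounded numbers. Both gaps carry over to detecting the Braess paradox. Finally, enlarging the storage of one edge can slow down the equilibrium by a factor arbitrarily close to $\rho$.

## 1 Introduction

A queue that outgrows its road blocks the junction behind it, and drivers heading for empty roads are then held up as well. This effect is called *spillback*. Sering and Vargas Koch [16] incorporated it into the theory of Nash flows over time by giving each edge a storage capacity. Israel and Sering [11] showed that it can make selfish routing very costly. The *price of anarchy* (PoA) can be inversely proportional to the smallest capacity, and with unit capacities it can be linear in the number of edges. Closing one edge can improve the equilibrium by an arbitrary factor.

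The last fact suggests that a road administration has much to gain from cheap measures. Accordingly, [11] ends by asking for algorithms that locate vulnerable edges, as a guide to which roads should be expanded, narrowed or closed. Two policies are available without any insight into the equilibrium: leave the network as it is, or close everything except one route. We prove that, unless P = NP, the worst-case guarantees of these two policies are essentially the best possible for closing and narrowing.

**Related work.** Flows over time go back to Ford and Fulkerson [7]; see [17] for an introduction. Koch and Skutella [12] described their equilibria in the model without spillback. For that model, Bhaskar et al. [1] lower the capacities and the inflow rate to those used by a quickest flow, which guarantees a factor of $\mathrm e/(\mathrm e-1)$. Correa et al. [4] showed that lowering the inflow rate suffices. For networks with spillback that have been reduced as in [1], Israel and Sering state a bound in terms of the worst spillback factor, provided this factor exceeds $1/\mathrm e$. We do not use that bound. Daganzo [5] observed that a short bottleneck can keep a wide detour unused. The Braess paradox without spillback is studied by Macko et al. [14] and Chen et al. [2].

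Our results are modeled on those of Roughgarden [15] for static routing. There, closing no edge gives the optimal ratios $4/3$ for linear and $\lfloor n/2\rfloor$ for general latencies. Fotakis et al. [9] proved hardness within $n^{0.121-\varepsilon}$ for static bottleneck games. Both papers use reductions from disjoint paths. From [9] we also take the idea of reading a certificate off the output of the algorithm when its equilibrium cost cannot be evaluated. For Nash flows over time, Dahlmeier et al. [6] recently proved hardness and inapproximability results for optimizing the steady-state travel time by capacity increases. Both their objective and their permitted changes differ from ours. We know of no earlier inapproximability result for closing or narrowing edges in the spillback model.

**Contribution and outline.** Section 2 recalls the model. Section 3 proves the main result: the ratio $m-m^{1/2+\varepsilon}$ is NP-hard to achieve, and so is $\rho-\varepsilon$ for every fixed rational $\rho>1$. The instances are simple graphs with directed cycles. The first bound uses exponentially large transit times, while the second needs only polynomially bounded numbers. We deduce the same gaps for the Braess ratio. If only closures are allowed and numbers are binary, the second bound also holds on series-parallel graphs. The section ends with an example in which additional storage is harmful.

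Section 4 contains the matching upper bounds. The bound $\mathrm{PoA}\le\rho$ also shows that the growth rates in Theorems 1 and 2 of [11] cannot be exceeded, and it makes the constant in their Theorem 4 explicit. Section 5 lists open questions. The longer proofs are in the appendices.

## 2 The Model

We work in the model of [16], with the objective of [11].

**Flow dynamics.** A *network* consists of a directed graph $G=(V,E)$ with $n$ vertices and $m$ edges, a source $s$, a sink $t$ and an inflow rate $r_0>0$. Each edge has a transit time $\tau_e\ge0$, in- and outflow capacities $\nu_e^+,\nu_e^->0$, and a storage capacity $\sigma_e\in(\nu_e^+\tau_e,\infty]$. Finite data are rational and encoded in binary. All vertices are reachable from $s$, no edge enters $s$ or leaves $t$, and directed cycles have positive transit time. Edges leaving $s$ have $\sigma_e=\infty$ and $\nu_e^+>r_0$.

A flow over time has in- and outflow rates $f_e^\pm$ with integrals $F_e^\pm$. It leaves $s$ at rate $r_0$ and is conserved at inner vertices. At time $\xi$, the *queue* of $e$ is $F_e^+(\xi-\tau_e)-F_e^-(\xi)$ and its *load* is $F_e^+(\xi)-F_e^-(\xi)$. The edge is *full* if the load equals $\sigma_e$.

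The *inflow bound* $b_e^+$ is $\min\{f_e^-,\nu_e^+\}$ for a full edge and $\nu_e^+$ otherwise. The *push rate* $b_e^-$ is $\nu_e^-$ if the queue is positive and $\min\{f_e^+(\xi-\tau_e),\nu_e^-\}$ otherwise. A flow is *feasible* if the following hold at all times.

- Every edge satisfies $f_e^+\le b_e^+$.
- Every vertex $v$ has a number $c_v\in(0,1]$ with $f_e^-=\min\{b_e^-,c_v\nu_e^-\}$ on all entering edges. The largest such number is the *spillback factor*.
- If $f_e^-<b_e^-$ on an edge entering $v$, then $f_{e'}^+=b_{e'}^+$ on some edge leaving $v$.
- The full edges contain no directed cycle.

**Nash flows over time.** Let $\ell_v(\theta)$ be the earliest time at which a particle leaving $s$ at time $\theta$ can reach $v$. An edge $e=uv$ is *active* for $\theta$ if entering it at time $\ell_u(\theta)$ leads to $v$ at time $\ell_v(\theta)$. Active edges satisfy $\ell_v\ge\ell_u+\tau_e$ and form an acyclic graph. A feasible flow is a *Nash flow over time* if almost all particles use only active edges. Such a flow always exists [16, Theorem 7].

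Let $\pi_v$ be the distance from $s$ to $v$ with respect to $\tau$. We use the following properties of Nash flows over time from [16]; see also [11, Section 2].

- **(N1)** Loads are at most $\sigma_e$ and $f_e^-\le\nu_e^-$. The labels $\ell_v$ are non-decreasing and Lipschitz continuous, with $\ell_v(0)=\pi_v$.
- **(N2)** For $e=uv$ we have $x_e(\theta):=F_e^+(\ell_u(\theta))=F_e^-(\ell_v(\theta))$ and $x_e(0)=0$. For almost all $\theta$, the derivative $x'(\theta)$ is a static $s$-$t$ flow of value $r_0$ on the active edges. In particular, $x_e'\le r_0$.

The next two properties hold for almost all $\theta$. They are contained in the spillback thin flow equations [16, Theorem 4]. Here $c_v$ and $b_{vw}^+$ are evaluated at time $\ell_v(\theta)$.

- **(N3)** Every edge $e=uv$ satisfies $x_e'\le c_v\nu_e^-\ell_v'$, with equality if $\ell_v>\ell_u+\tau_e$.
- **(N4)** If $c_v<1$, then some edge $e=vw$ satisfies $x_e'=b_e^+\ell_v'$.

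**Games, optimal flows and strategies.** A *game* $\Gamma$ is a network together with a volume $M>0$. A Nash flow $f$ has completion time $T_f=\ell_t(M/r_0)$. The supremum over all Nash flows is denoted by $T_{\rm EQ}(\Gamma)$.

Put $\nu_e=\min\{\nu_e^+,\nu_e^-\}$. The optimal completion time $T_{\rm opt}(\Gamma)$ is the least $T$ for which some static $s$-$t$ flow $y$ satisfies
$$y_e\le\nu_e\ \text{ for all } e,\qquad |y|\le r_0,\qquad T|y|-\sum_e\tau_ey_e\ge M. \tag{1}$$
No flow over time that respects the capacities and transit times delivers $M$ earlier, even if it may wait along the way [7, 17]. The price of anarchy is $T_{\rm EQ}/T_{\rm opt}$.

Fix an arbitrary integer $\kappa\ge1$. A *strategy* for $\Gamma$ is a game $\tilde\Gamma$ on a subgraph of $G$, with the same $s$, $t$ and $M$, such that
$$\tilde r_0\le r_0,\qquad \tilde\nu_e^\pm\le\nu_e^\pm,\qquad \tilde\tau_e\ge\tau_e,\qquad \tilde\sigma_e\le\kappa\sigma_e .$$
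Thus the operator may close, narrow and slow down edges and meter the inflow. Storage may be reduced, or enlarged by a constant factor.

A *closure* is a strategy that only deletes edges, together with the vertices that become unreachable. Let $T_{\rm cl}(\Gamma)$ be the least value of $T_{\rm EQ}$ among the closures. The *Braess ratio* is $\mathrm{BR}(\Gamma)=T_{\rm EQ}(\Gamma)/T_{\rm cl}(\Gamma)$. By the remark after (1), every strategy has $T_{\rm EQ}(\tilde\Gamma)\ge T_{\rm opt}(\Gamma)$.

**Further notation.** Let $\nu_{\min}=\min_e\nu_e$. The *capacity ratio* of a network is
$$\rho=\max\{1,\ r_0/\nu_{\min}\}.$$
The inflow capacities are *ample* if each of them exceeds $r_0+\sum_e\nu_e^-$. No inflow rate can then reach $\nu_e^+$, so feasibility gives one more property.

- **(N5)** With ample inflow capacities, $c_v<1$ holds only while some edge leaving $v$ is full.

In every network we have $c_t=1$.

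## 3 Lower Bounds on the Approximation Ratio

The main theorem lets the algorithm use any strategy and compares it only with the best closure. It therefore applies to every class of strategies that contains the closures.

**Theorem 1.** *Let $0<\varepsilon<1/2$ and assume $\mathrm P\ne\mathrm{NP}$.*

*(a) No polynomial-time algorithm finds a strategy with $T_{\rm EQ}(\tilde\Gamma)\le(m-m^{1/2+\varepsilon})\,T_{\rm cl}(\Gamma)$ for all games with sufficiently large $m$.*

*(b) Let $\rho>1$ be a fixed rational number. No polynomial-time algorithm finds a strategy with $T_{\rm EQ}(\tilde\Gamma)\le(\rho-\varepsilon)\,T_{\rm cl}(\Gamma)$ for all games with capacity ratio $\rho$, even if all finite data are bounded by a polynomial in $m$.*

*Both parts hold for simple graphs with ample inflow capacities.*

We know of no polynomial-time method to evaluate $T_{\rm EQ}$ on the output of an algorithm. A gap between yes- and no-instances is therefore not enough. We show that a solution of an NP-hard problem can be read directly from the capacities of any good strategy.

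**The gadget.** An instance $I$ of the *forbidden pairs problem* consists of a simple directed graph $D$, terminals $o\ne o'$, and $k\ge1$ disjoint pairs $\{p_h^0,p_h^1\}$ of non-terminal vertices. All vertices are reachable from $o$. A *solution* is an $o$-$o'$ path that contains at most one vertex of each pair.

Deciding whether a solution exists is NP-complete [10]. To obtain this exact form from 3SAT, connect the clauses in series, each as three parallel paths with an inner vertex, one path per literal. For every two complementary occurrences, insert a new vertex into each of their paths and pair these two vertices.

The gadget $Q$ uses the switch of Fortune et al. [8]. Start with $D$ and replace each $p_h^\beta$ by an edge $Y_h^\beta Z_h^\beta$, where $Y_h^\beta$ inherits the entering and $Z_h^\beta$ the leaving edges. Put $B_k=o'$. Add new vertices $A_0,\dots,A_k$, $B_0,\dots,B_{k-1}$ and $X_h^\beta$. For every $h\in\{1,\dots,k\}$ and $\beta\in\{0,1\}$, add the two paths
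$$A_{h-1}\to X_h^\beta\to Y_h^\beta\to A_h\qquad\text{and}\qquad B_h\to Z_h^\beta\to X_h^{1-\beta}\to B_{h-1}.$$
Finally, add the *long edge* $A_ko$. Let $N$ be the number of edges of $Q$.

Call a vector $\beta\in\{0,1\}^k$ *good* if $D$ has an $o$-$o'$ path that avoids $p_1^{\beta_1},\dots,p_k^{\beta_k}$. This can be tested in polynomial time, and $I$ is solvable exactly if a good vector exists.

**Lemma 1.** *(cf. [8]) The gadget has a simple $A_0$-$B_0$ path through the long edge if and only if $I$ is solvable. For every such path there is a good vector $\beta$ such that, for all $h$, the path uses $A_{h-1}X_h^{\beta_h}$ before the long edge and $Z_h^{\beta_h}X_h^{1-\beta_h}$ after it.*

This proof and all others omitted from this section are in Appendix A.

**The network.** Choose an integer $g\ge2$ and rational numbers $0<\eta<1$ and $1+\eta\le r\le g^2$. Take copies $Q_1,\dots,Q_{2g}$ of the gadget. Write $w_i$ for the copy of $A_0$ and $u_i$ for the copy of $B_0$ in $Q_i$. Add vertices $s,a,t$ and the following edges:

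- the edge $sa$;
- the *offset edges* $aw_i$ for $i\le g$ and $u_jt$ for $j>g$;
- the *bottlenecks* $u_iw_j$ for all $i\le g<j$.

Every $s$-$t$ path has the form $s\to a\to Q_i\to Q_j\to t$ with $i\le g<j$. The graph is simple and has $m=g^2+2g(N+1)+1$ edges. Define
$$K=2\kappa m^2,\qquad \delta=\frac{\eta}{4m},\qquad \Lambda=\frac{4m^2K}{\eta\delta},\qquad W=\Big\lceil\frac{24\Lambda}{\eta}\Big\rceil .$$
The game $\Gamma_I$ has $r_0=r$, $M=3rW^{2g+1}/\eta$ and the following edge data.

| edge | $\tau_e$ | $\nu_e^-$ |
|---|---|---|
| $sa$ | $0$ | $r$ |
| offset edge of $Q_i$, for $1\le i\le 2g$ | $W^i$ | $r$ |
| long edge of $Q_i$, for $1\le i\le 2g$ | $W^{2g+1}-W^i$ | $r$ |
| any other gadget edge | $1$ | $r$ |
| bottleneck | $1$ | $1$ |

All inflow capacities are $m^2$, which is ample because $r\le m-1$. Every edge other than $sa$ has storage $\sigma_e=2m^2\tau_e$. The capacity ratio is $r$.

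**Solutions give good closures.** The long edges cancel the offsets. If traffic can be forced through them, all routes have the same length and the next lemma applies.

**Lemma 2.** *Consider a network with ample inflow capacities in which $\pi_v=\pi_u+\tau_e$ for all edges $e=uv$ and every $s$-$t$ cut has outflow capacity at least $r_0$. Then every Nash flow over time satisfies $\ell_v(\theta)=\theta+\pi_v$ for all $v$ and $\theta$.*

Suppose that $I$ is solvable. Fix a path as in Lemma 1 and close all other gadget edges in every copy. All remaining $s$-$t$ paths have the same transit time, which is at most $3W^{2g+1}$, and every remaining edge lies on one of them. Sending $r/g^2$ through each bottleneck verifies the cut condition. Lemma 2 now gives
$$T_{\rm cl}(\Gamma_I)\le\frac Mr+3W^{2g+1}=(1+\eta)\frac Mr . \tag{2}$$

**Good strategies reveal solutions.** Given a strategy for $\Gamma_I$, put $\tilde\nu_e=\min\{\tilde\nu_e^+,\tilde\nu_e^-\}$, and $\tilde\nu_e=0$ for closed edges. For each copy $Q_i$ define $\beta^i\in\{0,1\}^k$ as follows. The entry $\beta_h^i$ is the index $\beta$ for which the edge $A_{h-1}X_h^\beta$ of $Q_i$ has the larger value of $\tilde\nu$, with ties resolved in favor of $0$. The strategy *reveals a solution* if one of these $2g$ vectors is good.

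We need a form of Little's law [13].

**Lemma 3.** *Let $f$ be a Nash flow over time of any game and let $\theta^*=M/r_0$. Every edge $e=uv$ satisfies*
$$\int_0^{\theta^*}x_e'\,\mathrm d\theta\le\nu_eT_f\qquad\text{and}\qquad\int_0^{\theta^*}(\ell_v-\ell_u)\,x_e'\,\mathrm d\theta\le\sigma_eT_f .$$

The central lemma says that, without a solution, the $g^2$ bottlenecks together carry hardly more than one of them could.

**Lemma 4.** *If a strategy for $\Gamma_I$ reveals no solution, then each of its Nash flows over time has completion time at least $M/(1+\eta)$.*

The proof has two main ideas. First, flow on a long edge must disagree with $\beta^i$ at some switch. The wider of the two edges there is a shortcut past the long edge, so it carries a long queue. Fair allocation gives it a fixed share of the flow through its head, and by Lemma 3 its small storage cannot sustain this. Hence little flow uses long edges.

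Second, the remaining routes have lengths on widely separated scales. Lemma 3 shows that little flow is delayed enough to pass from one scale to the next. Apart from this flow, the labels of a particle determine the single bottleneck that it can use.

*Proof of Theorem 1.* Suppose that an algorithm achieves a ratio $\alpha<r/(1+\eta)^2$ on the games $\Gamma_I$. If $I$ is solvable, then by (2) its output has $T_{\rm EQ}<M/(1+\eta)$. By Lemma 4 the output reveals a solution. If $I$ is not solvable, no strategy reveals one. Testing the $2g$ vectors $\beta^i$ therefore decides $I$.

For (a), take $g=\lceil(4N)^{1/(2\varepsilon)}\rceil$, increased by a constant if necessary to make $m$ large enough. Put $r=g^2$ and $\eta=1/(2g^2)$. Then $m$ is polynomial in $N$, and all numbers have $O(g\log m)$ bits. Since $4gN\le g^{1+2\varepsilon}\le m^{1/2+\varepsilon}$, we obtain
$$\frac r{(1+\eta)^2}>r(1-2\eta)=g^2-1\ge m+1-4gN\ge m+1-m^{1/2+\varepsilon}. \tag{3}$$

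For (b), take $r=\rho$, $g=\lceil\rho\rceil$ and a constant $\eta<\min\{1,\rho-1\}$ with $\rho/(1+\eta)^2>\rho-\varepsilon$. Now $g$ is constant, so $W^{2g+1}$ is polynomial in $m$. ∎

**Braess ratio.** By [11, Corollary 1], the Braess ratio is unbounded. Adding to $\Gamma_I$ a short blocking edge of the kind used there shows that even a very severe paradox is hard to notice.

**Corollary 1.** *Let $0<\varepsilon<1/2$. It is NP-hard to distinguish games with $\mathrm{BR}=1$ from games with $\mathrm{BR}>m-m^{1/2+\varepsilon}$, for large $m$. Among games with a fixed rational capacity ratio $\rho>1+\varepsilon$, it is NP-hard to distinguish $\mathrm{BR}=1$ from $\mathrm{BR}>\rho-\varepsilon$.*

Theorem 3 below shows that $\mathrm{BR}\le\rho$ always holds. The second gap thus spans essentially the whole range of possible values.

**Series-parallel graphs.** The gadget $Q$ has directed cycles. If only closures are allowed, the threshold $\rho$ persists on much simpler graphs.

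**Theorem 2.** *Fix a rational $\rho>1$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a closure with $T_{\rm EQ}\le(\rho-\varepsilon)T_{\rm cl}$ for all games with capacity ratio $\rho$ on series-parallel multigraphs, with data encoded in binary.*

The proof builds parallel branches whose lengths can agree only at a solution of a Subset Sum instance.

**More storage can increase completion time.** Proposition 1 of [11] gives a network whose equilibrium is delayed by an additive constant when spillback is switched off on all edges. We consider the related operation of switching it off on a single edge, and determine the worst multiplicative effect.

**Proposition 1.** *For every rational $\rho>1$ and $\varepsilon>0$ there is a game with six edges and capacity ratio $\rho$ in which raising one storage capacity from $1$ to $\infty$ multiplies $T_{\rm EQ}$ by more than $\rho-\varepsilon$. In a game with capacity ratio $\rho$, no change of the storage capacities multiplies $T_{\rm EQ}$ by more than $\rho$.*

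In the example, spillback from a small edge builds a queue on a large edge, and this queue makes a wide detour attractive. Without it, another small edge blocks the entrance to the detour forever. The second half of this mechanism is the one observed in [5].

## 4 Upper Bounds on the Approximation Ratio

The two policies below are closures, and we compare them with $T_{\rm opt}$. Their guarantees therefore hold against every strategy.

### 4.1 Leaving the Network Unchanged

Spillback can push the outflow rate of a congested edge far below $\nu_{\min}$. For this reason, the proof of [11, Theorem 4] bounds the PoA of a fixed network by a constant that is exponential in $m$. We show that such local slowdowns do not accumulate.

**Theorem 3.** *Every Nash flow over time in a network with capacity ratio $\rho$ satisfies $\ell_v(\theta)\le\pi_v+\rho\,\theta$ for all $v$ and $\theta$. If $\lambda$ is the minimum capacity of an $s$-$t$ cut with respect to $(\nu_e)_{e\in E}$, then for every $M$*
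$$\mathrm{BR}(\Gamma)\le\mathrm{PoA}(\Gamma)\le\min\{\rho,\ \lambda/\nu_{\min}\}.$$

The proof, given in Appendix B, considers a particle that sets a new record for lateness. This particle must be waiting in front of a full edge. Since a full edge holds more than $\nu_e^+\tau_e$, an earlier particle at its head was even later, which is a contradiction.

With unit capacities, Theorem 3 gives $\mathrm{PoA}\le m$. For fixed $r_0$ it gives $\mathrm{PoA}=O(1/\nu_{\min})$ as $\nu_{\min}\to0$. These are the orders of growth in Theorems 2 and 1 of [11].

### 4.2 Keeping a Single Path

For an $s$-$t$ path $P$, let $\tau_P$ be its transit time and let $\nu_P=\min\{r_0,\min_{e\in P}\nu_e\}$. A *quickest path* minimizes $\tau_P+M/\nu_P$. It can be found with one shortest path computation per capacity value [3].

**Theorem 4.** *Closing all edges outside a quickest path yields $T_{\rm EQ}(\tilde\Gamma)\le(m-n+2)\,T_{\rm opt}(\Gamma)$.*

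*Proof.* We combine Theorem 3 with a standard decomposition argument. Let $T=T_{\rm opt}$ and $\mu=m-n+2$. Take an acyclic flow $y$ satisfying (1) and decompose it greedily into paths. Each path exhausts an edge that no later path uses, so the incidence vectors of the paths are linearly independent. They satisfy the $n-2$ independent conservation equations, so there are at most $\mu$ of them.

By (1), one of these paths has $y_P(T-\tau_P)\ge M/\mu$. As $y_P\le\nu_P$, we get
$$\tau_P+M/\nu_P\le\tau_P+\mu(T-\tau_P)\le\mu T.$$
The left-hand side is no larger for a quickest path. By Theorem 3, it bounds the completion time of every Nash flow on that path. ∎

Simple graphs have $n>\sqrt m$, so the guarantee is below $m-\sqrt m+2$. By Theorem 1(a), unless P = NP, neither the leading term nor the exponent $1/2$ can be improved.

## 5 Conclusions

Spillback changes the best efficiently achievable guarantee for closing and narrowing roads from a constant to $(1-o(1))m$, assuming P ≠ NP. In terms of the capacity ratio, the threshold is exactly $\rho$. The obstacle is computational, since the solvable instances admit closures that remove all queues and are nearly optimal.

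Several restricted settings remain open. Does a bound close to $m$ hold with polynomially bounded transit times? Does narrowing allow better guarantees in acyclic or planar networks? Our strategies also enlarge storage only by a constant factor. It would be interesting to know the threshold when a given number of edges may be expanded without limit.

## A Proofs of Section 3

*Proof of Lemma 1.* Consider a simple $A_0$-$B_0$ path through the long edge. It splits into vertex-disjoint paths $P_1$ from $A_0$ to $A_k$ and $P_2$ from $o$ to $B_0$. We follow $P_1$ forwards and $P_2$ backwards.

Suppose that $A_{h-1}\in P_1$ and $B_{h-1}\in P_2$, which is true for $h=1$.

- From $A_{h-1}$, the path $P_1$ moves to $X_h^\beta$ for some $\beta=:\beta_h$. The successors of this vertex are $B_{h-1}$ and $Y_h^\beta$, so $P_1$ continues to $Y_h^\beta$.
- The path $P_2$ must enter $B_{h-1}$ from $X_h^{1-\beta}$. The predecessors of this vertex are $A_{h-1}$ and $Z_h^\beta$, so $P_2$ comes from $Z_h^\beta$.
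- The successors of $Y_h^\beta$ are $Z_h^\beta$ and $A_h$, so $P_1$ continues to $A_h$.
- The predecessors of $Z_h^\beta$ are $Y_h^\beta$ and $B_h$, so $P_2$ comes from $B_h$.

By induction this holds for all $h$, and these steps use all the added vertices. The part of $P_2$ from $o$ to $B_k=o'$ therefore corresponds to a path of $D$ that avoids every $p_h^{\beta_h}$. Hence $\beta$ is good.

Conversely, let $\beta$ be good. The subpaths just described, the long edge and a simple $o$-$o'$ path avoiding all $p_h^{\beta_h}$ together form a simple $A_0$-$B_0$ path. ∎

*Proof of Lemma 2.* The functions $\ell_v(\theta)-\theta-\pi_v$ are non-negative. Their maximum $\Delta(\theta)$ is Lipschitz continuous with $\Delta(0)=0$. Since $\nu_e^-\le\nu_e^+$, there is a $\gamma>0$ with $\nu_e^-(\tau_e+\gamma)<\sigma_e$ for all $e$.

If $\Delta$ does not vanish identically, there is a $\theta$ with $0<\Delta(\theta)<\gamma$ and $\Delta'(\theta)>0$ at which all labels are differentiable and (N2) and (N3) hold. Let $S$ be the set of vertices that attain the maximum. Then $s\notin S$, and $\ell_v'=1+\Delta'$ for all $v\in S$.

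By (N2), the load of an edge $e=vw$ at time $\ell_v(\theta)$ is
$$F_e^-(\ell_w(\theta))-F_e^-(\ell_v(\theta))\le\nu_e^-(\tau_e+\gamma)<\sigma_e.$$
Thus $c_v=1$ for all $v$ by (N5).

An edge $vw$ leaving $S$ has $\ell_w<\ell_v+\tau_{vw}$ and is inactive. An edge $e=uv$ entering $S$ has $\ell_v>\ell_u+\tau_e$, so $x_e'=(1+\Delta')\nu_e^-$ by (N3). At least one edge enters $S$, so the net flow into $S$ is positive and $t\in S$. By the cut condition this net flow is at least $(1+\Delta')r_0>r_0$, which contradicts (N2). ∎

*Proof of Lemma 3.* Write $T=T_f$. Let $\Theta$ be the set of all $\theta\le\theta^*$ at which (N2) holds and $x_e'>0$. We may assume that $\Theta$ is not empty. For $\theta\in\Theta$ the edge lies on an active $s$-$t$ path, so $0\le\ell_u\le\ell_v\le T$. By continuity, this also holds at $\bar\theta=\sup\Theta$. The first integral equals
$$x_e(\bar\theta)\le\min\{F_e^+(T),F_e^-(T)\}\le\nu_eT.$$

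For $\xi\in[0,T]$, let $\Theta_\xi=\{\theta\le\theta^*:\ell_u(\theta)\le\xi\le\ell_v(\theta)\}$. By (N1), this set is empty or an interval $[\theta_1,\theta_2]$. In the latter case
$$\int_{\Theta_\xi}x_e'\,\mathrm d\theta=F_e^+(\ell_u(\theta_2))-F_e^-(\ell_v(\theta_1))\le F_e^+(\xi)-F_e^-(\xi)\le\sigma_e .$$
Integrating over $\xi\in[0,T]$ and exchanging the integrals gives the second claim. ∎

*Proof of Lemma 4.* Fix a Nash flow of the strategy. Let $\theta^*=M/\tilde r_0$ and $T=\ell_t(\theta^*)$. The symbol $\tau_e$ always denotes the transit time in $\Gamma_I$, so $\tilde\sigma_e\le K\tau_e$ for $e\ne sa$. We discard the null set of particles at which a derivative does not exist or (N2) or (N3) fails.

Decompose $x'(\theta)$ into flows $x_P'(\theta)$ on simple $s$-$t$ paths by splitting proportionally at every vertex. This decomposition is measurable in $\theta$. A *trip* is a pair $(\theta,P)$ with $\theta\le\theta^*$ and $x_P'(\theta)>0$. The *volume* of a set of trips is obtained by summing $x_P'(\theta)$ over its paths and integrating over $\theta$. All trips together have volume $M$. Every edge $e=uv$ of a trip is active, so $\ell_v-\ell_u\ge\tilde\tau_e\ge\tau_e$.

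An edge is *narrow* if $\tilde\nu_e\le\delta$. An edge $e=uv\ne sa$ of the strategy is *slow* for $\theta$ if $\ell_v(\theta)-\ell_u(\theta)>\Lambda\tau_e$. Let $S_e$ be the set of all $\theta\le\theta^*$ for which $e$ is slow. Lemma 3 gives
$$\int_{S_e}x_e'\,\mathrm d\theta\le\frac{KT}\Lambda. \tag{4}$$
We cover the trips by four classes.

*Class 1: trips with a narrow edge.* By Lemma 3, their volume is at most $m\delta T=\eta T/4$.

*Class 2: trips with a slow edge.* By (4), their volume is at most $mKT/\Lambda\le\eta T/4$.

*Class 3: trips with a long edge and no narrow edge.* Let $(\theta,P)$ be such a trip, using the long edge of $Q_i$. Lemma 1 provides a good vector $\beta$. The vector $\beta^i$ is not good, so $\beta_h\ne\beta_h^i$ for some $h$. In $Q_i$ put
$$u=A_{h-1},\qquad v=X_h^{1-\beta_h},\qquad e=uv,$$
and let $e'$ be the only other edge entering $v$.

The path $P$ uses $A_{h-1}X_h^{\beta_h}$, so this edge is not narrow. By the definition of $\beta^i$, the edge $e$ is then open with $\tilde\nu_e>\delta$. Since $\tau_e=1$, we have
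$$\tilde\tau_e<\tilde\sigma_e/\tilde\nu_e^+<K/\delta\le\Lambda<W.$$
On the other hand, $P$ visits $u$ before the long edge and enters $v$ through $e'$ after it. Hence $\ell_v(\theta)-\ell_u(\theta)\ge W$. It follows that $\theta\in S_e$ and that (N3) holds with equality for $e$. Therefore
$$x_{e'}'\le r\,c_v\ell_v'\le\frac r\delta\,c_v\tilde\nu_e^-\ell_v'=\frac r\delta\,x_e'.$$

Charge the trip to $e$, taking the smallest possible $i$ and $h$. All trips charged to $e$ use $e'$. By (4), their volume is at most $(r/\delta)KT/\Lambda$. As $r\le m$, the class has volume at most $m^2KT/(\delta\Lambda)=\eta T/4$.

*Class 4: trips with no long and no slow edge.* Call these trips *regular*, and put $J_i=[W^i,2\Lambda W^i]$. Consider a regular trip through the bottleneck $u_iw_j$. With respect to $\tau$, its subpath from $a$ to $w_j$ has length between $W^i$ and $W^i+m\le2W^i$. Its subpath from $a$ to $t$ has length between $W^j$ and $W^j+W^i+m\le2W^j$. No edge of the trip is slow, so
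$$\ell_{w_j}(\theta)-\ell_a(\theta)\in J_i\qquad\text{and}\qquad\ell_t(\theta)-\ell_a(\theta)\in J_j. \tag{5}$$
Since $W\ge24\Lambda$, the intervals $J_1,\dots,J_{2g}$ are disjoint. Any two of $J_{g+1},\dots,J_{2g}$ are more than $W^{g+1}$ apart.

Every $s$-$t$ path contains $a$ and an offset edge of length at least $W^{g+1}$. Hence $T\ge W^{g+1}$, and $0\le\ell_a\le\ell_t\le T$ on $[0,\theta^*]$. We can thus cut $[0,\theta^*]$ into at most $\lceil2T/W^{g+1}\rceil\le3T/W^{g+1}$ intervals, on each of which $\ell_a+\ell_t$ grows by at most $W^{g+1}$.

Fix one of these intervals that contains a regular trip. Both labels are non-decreasing, so $\ell_t-\ell_a$ varies by at most $W^{g+1}$ on it. By (5), all regular trips in the interval have the same index $j$. Again by (5), those with the same $\theta$ also have the same index $i$. They share one bottleneck, so by (N3) their total rate is at most $\ell_{w_j}'(\theta)$.

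Let $\theta_1$ and $\theta_2$ be the infimum and the supremum of the particles with a regular trip in this interval. By (5) and continuity, $0\le\ell_{w_j}-\ell_a\le2\Lambda W^g$ holds at both points. The regular trips in the interval therefore have volume at most
$$\ell_{w_j}(\theta_2)-\ell_{w_j}(\theta_1)\le\ell_a(\theta_2)-\ell_a(\theta_1)+2\Lambda W^g .$$
Summing over the intervals bounds the volume of Class 4 by $T+6\Lambda T/W\le(1+\eta/4)T$.

Adding the four bounds gives $M\le(1+\eta)T$. ∎

*Proof of Corollary 1.* Add to $\Gamma_I$ an edge $e_0=at$ with $\tau=0$, $\nu^+=m^2$, $\nu^-=1+\eta$ and $\sigma=1$.

Consider a closure that keeps $e_0$. As $c_t=1$, traversing $e_0$ always takes less than one time unit. No other $a$-$t$ path is therefore ever active. By (N2), every Nash flow uses only the path $(s,a,t)$, and it is a Nash flow of that path. Its completion time is at least $M/(1+\eta)$ because of the capacity of $e_0$. It is at most this value by Theorem 3, applied to the path. In particular, the new game has $T_{\rm EQ}=M/(1+\eta)$.

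A closure that deletes $e_0$ is a closure of $\Gamma_I$. If $I$ is not solvable, Lemma 4 therefore gives $\mathrm{BR}=1$. If $I$ is solvable, (2) gives $\mathrm{BR}\ge r/(1+\eta)^2$. Both claims follow with the parameters from the proof of Theorem 1. Inequality (3) already allows for the additional edge. ∎

*Proof of Theorem 2.* Let positive integers $\alpha_1,\dots,\alpha_k$ and $b\le\sum_h\alpha_h$ be an instance of Subset Sum. Put $R=1+\sum_h\alpha_h$, $g=\lceil\rho\rceil$, $r_0=\rho$ and $M=\lceil\rho^2R^{g+1}/\varepsilon\rceil$. The graph has an edge $sa$ with transit time $0$, followed by $g$ parallel branches from $a$ to $t$. Branch $i$ consists of the following parts in series:

- a bottleneck with $\tau=0$, $\nu^-=1$ and $\sigma=1/2$;
- for each $h$, two parallel edges with transit times $0$ and $R^i\alpha_h$;
- an edge with transit time $R^{g+1}-R^ib$.

All edges other than the bottlenecks have $\nu^-=\rho$ and $\sigma=\infty$. The inflow capacities are ample. A path through branch $i$ corresponds to a set $S\subseteq\{1,\dots,k\}$. Its length is $R^{g+1}+R^i(\alpha(S)-b)$, where $\alpha(S)=\sum_{h\in S}\alpha_h$.

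If $\alpha(S)=b$ for some $S$, keep only the corresponding path in each branch. Lemma 2 gives $T_{\rm cl}\le M/\rho+R^{g+1}$, and hence $(\rho-\varepsilon)T_{\rm cl}<M$. It remains to extract a solution from any closure with $T_{\rm EQ}<M$.

By (N5), $c_v=1$ for all $v\ne a$. Each bottleneck therefore delays a particle by at most $1/2$. No queue forms behind a bottleneck, by induction along the branch. Indeed, flow reaches a pair of parallel edges at rate at most $1$, so neither edge has a queue. Only the shorter open edge is used, and the flow leaves the pair at rate at most $1$. For the same reason, the last edge has no queue.

Let $L_i$ be the length of a shortest open path through branch $i$, or $\infty$ if there is none. We have shown that $\ell_t-\ell_a\le\min_iL_i+1/2$. The finite $L_i$ are integers, so only branches attaining the minimum carry flow. Since $T_{\rm EQ}<M$, there are at least two such branches, say $i<j$. The sets of their shortest paths satisfy
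$$\alpha(S_i)-b=R^{j-i}(\alpha(S_j)-b).$$
The left-hand side has absolute value less than $R$, so both sides vanish. Thus shortest path computations in the closure yield a solution. ∎

*Proof of Proposition 1.* The optimum $T_{\rm opt}$ does not depend on the storage capacities, so the second claim follows from Theorem 3.

For the first claim, let $r_0=\rho$ and choose a rational $0<\eta<\rho-1$. Use the following network with ample inflow capacities.

| edge | $sa$ | $at$ | $au$ | $uv$ | $e_1=vt$ | $e_2=vt$ |
|---|---|---|---|---|---|---|
| $\tau$ | $0$ | $4$ | $0$ | $0$ | $0$ | $2$ |
| $\nu^-$ | $\rho$ | $\rho$ | $1+\eta$ | $\rho$ | $1$ | $\rho$ |
| $\sigma$ | $\infty$ | $\infty$ | $1$ | $\infty$ | $1$ or $\infty$ | $\infty$ |

In both versions $c_u=c_t=1$. The edges $at$ and $e_2$ receive flow at rate at most $\rho$ and never have a queue. Traversing $au$ takes less than one time unit.

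Let $\sigma_{e_1}=\infty$. Then $c_v=1$ and $uv$ has no queue, so $\ell_t\le\ell_a+3$. The edge $at$ is never active, and all flow passes through $au$. Every Nash flow has $T_f\ge M/(1+\eta)$.

Now let $\sigma_{e_1}=1$. Traversing $e_1$ takes at most one time unit, so $e_2$ is never active. By (N2) and (N3), $\ell_t'\ge x_{e_1}'=x_{au}'$. Put $H=\ell_t-\ell_a$, which takes values in $[0,4]$. We claim that $H'\ge\eta(\ell_a'-1)$ for almost all $\theta>0$.

- Suppose that $\ell_a'\le1$. It suffices to show $H'\ge0$. If $H=4$, then $H$ is at its maximum and $H'=0$. If $H<4$, then $at$ is inactive, so $\ell_t'\ge x_{au}'=\rho>\ell_a'$.
- Suppose that $\ell_a'>1$. Then $\ell_a(\theta)>\theta$, because the non-negative function $\ell_a(\theta)-\theta$ cannot have a positive derivative at an interior zero. Applying (N3) to $sa$ gives $c_a=1/\ell_a'<1$. By (N4), some edge $e$ leaving $a$ has $b_e^+=x_e'/\ell_a'<\rho$ and is therefore full. This edge must be $au$, and its inflow bound is $1+\eta$. Hence $\ell_t'\ge(1+\eta)\ell_a'$, which gives $H'\ge\eta\ell_a'$.

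Integrating the claim yields $\ell_a(\theta)\le\theta+4/\eta$. Every Nash flow thus has $T_f\le M/\rho+4+4/\eta$. For small $\eta$ and large $M$, the ratio of the two completion times exceeds $\rho-\varepsilon$. ∎

## B Proofs of Section 4

*Proof of Theorem 3.* Define
$$\Phi(\theta)=\max_{v\in V}\big(\ell_v(\theta)-\pi_v\big)-\rho\theta\qquad\text{and}\qquad\Psi(\theta)=\max_{0\le\vartheta\le\theta}\Phi(\vartheta).$$
Both functions are Lipschitz continuous and vanish at $0$. We have to show that $\Psi$ vanishes identically.

Suppose it does not. Then there is a $\theta>0$ with $\Psi'(\theta)>0$ at which $\Phi$ and all labels are differentiable and (N2)–(N4) hold. We have $\Phi(\theta)=\Psi(\theta)$, since otherwise $\Psi$ would be constant near $\theta$. As $\Phi\le\Psi$ everywhere, it follows that $\Phi'(\theta)=\Psi'(\theta)>0$. By the same argument, every vertex $v$ attaining the maximum in $\Phi(\theta)$ has $\ell_v'=\rho+\Phi'>\rho$. In particular, $s$ does not attain it.

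Take a shortest path with respect to $\tau$ from $s$ to a maximizing vertex. Let $v$ be the first maximizing vertex on it, and let $u$ be its predecessor. Then $\ell_v-\ell_u>\pi_v-\pi_u=\tau_{uv}$. By (N3) and $\rho\nu_{\min}\ge r_0$,
$$r_0\ge x_{uv}'=c_v\nu_{uv}^-\ell_v'>c_vr_0 .$$
Hence $c_v<1$. By (N4), some edge $e=vw$ satisfies $b_e^+=x_e'/\ell_v'<r_0/\rho\le\nu_e^+$. This edge is therefore full at time $\ell_v(\theta)$, that is,
$$x_e(\theta)-F_e^-(\ell_v(\theta))=\sigma_e .$$

Choose $\sigma'$ with $\nu_e^+\tau_e<\sigma'<\sigma_e$ and put $\vartheta=\theta-\sigma'/r_0$. We have $\vartheta>0$, because $r_0\theta\ge x_e(\theta)\ge\sigma_e$. Since $x_e'\le r_0$,
$$F_e^-(\ell_w(\vartheta))=x_e(\vartheta)\ge x_e(\theta)-\sigma'>F_e^-(\ell_v(\theta)).$$
Thus $\ell_w(\vartheta)>\ell_v(\theta)$. Moreover, $\rho(\theta-\vartheta)\ge\sigma'/\nu_e^+>\tau_e\ge\pi_w-\pi_v$. Together these inequalities give
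$$\Phi(\vartheta)\ge\ell_w(\vartheta)-\pi_w-\rho\vartheta>\ell_v(\theta)-\pi_v-\rho\theta=\Psi(\theta),$$
which contradicts the definition of $\Psi$. This proves the bound on the labels.

It follows that $T_{\rm EQ}\le\pi_t+M/\min\{r_0,\nu_{\min}\}$. Every static flow $y$ satisfies $\sum_e\tau_ey_e\ge\pi_t|y|$, so (1) gives $T_{\rm opt}\ge\pi_t+M/\min\{r_0,\lambda\}$. As $\lambda\ge\nu_{\min}$, we conclude that
$$\mathrm{PoA}(\Gamma)\le\frac{\min\{r_0,\lambda\}}{\min\{r_0,\nu_{\min}\}}=\min\{\rho,\ \lambda/\nu_{\min}\}.$$
Finally, $T_{\rm cl}\ge T_{\rm opt}$ implies $\mathrm{BR}(\Gamma)\le\mathrm{PoA}(\Gamma)$. ∎
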